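# Critical density and critical window of the Sinkhorn–Knopp algorithm for matrices and tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** He proved that the Sinkhorn–Knopp algorithm converges in logarithmically many iterations when more than half of every row and column consists of large entries, and that it can be slow below this density. We ask where the constant $1/2$ comes from, and how one phase turns into the other. We answer both questions for tensors of every order $k\ge2$.

Suppose that whenever $d$ of the $k$ indices are fixed, a fraction $\gamma$ of the remaining entries is large. We show that the critical density is
$$\gamma_{k,d}=1-(1-1/k)^{k-d}.$$
For $\gamma=\gamma_{k,d}+\delta$ with $\delta\ge0$, the algorithm reaches $\ell_1$-error $\varepsilon$ in $O(\delta^{-1}\log(1+\delta n/\varepsilon))$ iterations, whatever the other entries are. At $\delta=0$ the bound is $O(n/\varepsilon)$. We prove matching lower bounds at and near the critical density. Below it, the number of iterations is not bounded by any function of $n$ and $\varepsilon$.

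The upper bound is new even for matrices. It replaces He's factor $(2\gamma-1)^{-5}$ by the optimal $(2\gamma-1)^{-1}$, and it shows that the worst case at density exactly $1/2$ is $\Theta(n/\varepsilon)$.

## 1. Introduction

The Sinkhorn–Knopp algorithm [SK67] scales a nonnegative matrix by normalizing its rows and its columns in turn. The same procedure applies to an array with $k$ indices, where it normalizes the slices in the $k$ directions cyclically. In this form it is used to fit multiway contingency tables and to solve multi-marginal entropic optimal transport.

The standard convergence bounds depend on the smallest positive entry of the input. This holds for matrices [ANWR17, DGK18, CK21] and for Carlier's linear rate for positive tensors [Car22]. He [He25] found a condition that removes the dependence. Suppose that an $n\times n$ matrix has entries in $[0,1]$, and that every row and column has $\gamma n$ entries of size at least a constant $\rho$. If $\gamma>1/2$, then $O((2\gamma-1)^{-5}\log(n/\varepsilon))$ iterations give $\ell_1$-error $\varepsilon$. If $\gamma<1/2$, then $\Omega(n/\varepsilon)$ iterations may be needed.

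Later work has refined this picture for matrices. In [He26a] the transition is extended to general marginals, with an inverse sixth power of the distance to the threshold. That paper also shows that the smallest entry matters below the threshold, and it treats the threshold itself for certain target marginals. In [He26b] the fast phase is recovered from a spectral bound, and a matrix of density $1/2$ is given that needs $\Omega(n^2)$ iterations for error $1/(400n)$. For a fixed asymptotically scalable matrix, Wang [Wan26] proved that the error after $t$ iterations is $O(1/t)$. Holmes [Hol27] described the crossover from this rate to geometric convergence when a fixed two-block matrix is perturbed.

These results leave two questions about the transition itself.

- What determines the value $1/2$, and what replaces it when there are more than two marginals?
- What is the worst-case number of iterations as the density decreases to its critical value, and at that value?

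### 1.1. Main Results

Fix integers $1\le d<k$, and let $A\in[0,1]^{[n]^k}$. A *slice* in direction $j$ is obtained by fixing the $j$-th index. The algorithm visits the directions $1,\dots,k$ cyclically, and one *iteration* divides every slice in the current direction by its sum. The *error* of a tensor is the sum of $|\text{slice sum}-1|$ over all $kn$ slices. Let $T(A,\varepsilon)\ge1$ be the first iteration after which the error is at most $\varepsilon$.

We call $A$ *$(d,\gamma,\rho)$-dense* if, whenever any $d$ indices are fixed, at least $\gamma n^{k-d}$ of the remaining entries are at least $\rho$. The other entries may be zero or arbitrarily small. For $k=2$ this is the notion of [He25], without the requirement that some row or column attain the bound. Put
$$\gamma_{k,d}=1-\Big(1-\frac1k\Big)^{k-d},\qquad \Lambda(\delta,y)=\frac{\log(1+\delta y)}{\delta},\qquad \Lambda(0,y)=y.$$

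**Upper bounds.** One estimate covers the fast phase and the critical point.

**Theorem 1.1.** *Let $\delta\ge0$, $\rho\in(0,1]$ and $0<\varepsilon\le n$. Every $(d,\gamma_{k,d}+\delta,\rho)$-dense tensor $A$ satisfies*
$$T(A,\varepsilon)\le C\,\Lambda(\delta,n/\varepsilon),$$
*where $C$ depends only on $k$ and $\rho$.*

For slices ($d=1$) the thresholds are $1/2,\ 5/9,\ 37/64,\dots$, and they increase to $1-1/e$. For lines ($d=k-1$) the threshold is $1/k$. The proof uses compactness, so $C$ is not explicit. In particular, we do not claim to improve the dependence on $\rho$ obtained for matrices in [He25, He26a].

**Lower bounds.** The dependence on $\delta$, $n$ and $\varepsilon$ in Theorem 1.1 is optimal.

**Theorem 1.2.** *There is $c=c(k)>0$ with the following property. Let $k$ divide $n$, let $0<\varepsilon\le n$, and let $\delta=0$ or $1/n\le\delta\le c$. Then some positive $(d,\gamma_{k,d}+\delta,1)$-dense tensor $A$ satisfies $T(A,\varepsilon)\ge c\,\Lambda(\delta,n/\varepsilon)$.*

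**Theorem 1.3.** *For every $\gamma<\gamma_{k,d}$ there is $c>0$ such that, for all $n\ge1/c$ and $\nu\in(0,1)$, some $(d,\gamma,1)$-dense tensor $A$ with entries in $\{\nu,1\}$ satisfies $T(A,cn)\ge c\log(1/\nu)$.*

For matrices, the phenomenon in Theorem 1.3 appears in [He26a], and the case $\delta=0$ of Theorem 1.2 is in essence the $2\times2$ example of [KK93]. In the range covered by the lower bounds, the three theorems give the following phase diagram.

| $\delta=\gamma-\gamma_{k,d}$ | worst-case number of iterations |
|---|---|
| $\delta<0$ | unbounded for fixed $n$ and $\varepsilon$ |
| $0\le\delta\le2\varepsilon/n$ | $\Theta(n/\varepsilon)$ |
| $\delta\ge2\varepsilon/n$ | $\Theta(\delta^{-1}\log(\delta n/\varepsilon))$ |

**An application.** We prove the upper bound for arbitrary marginals. It implies that multi-marginal entropic transport tolerates a fraction $1/e$ of arbitrarily large costs, for any fixed number of marginals.

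**Corollary 1.4.** *Let $\mu_1,\dots,\mu_k$ be finitely supported probability measures with product $\mu$, and let $\mathsf c$ be a cost with values in $[0,\infty]$. Suppose that $\mu(\mathsf c>b\mid x_j)\le1/e$ for all $j$ and $x_j$. Started from $e^{-\mathsf c}\mu$, the algorithm matches the marginals $\mu_j$ to total $\ell_1$-error $\varepsilon\le1$ in $O_{k,b}(\log(2/\varepsilon))$ iterations. No constant larger than $1/e$ has this property for all $k$.*

Theorem 1.1 and Corollary 1.4 are proved in Section 3, and Theorems 1.2 and 1.3 in Section 4.

### 1.2. Technique Overview

The proof in [He25] measures progress by the permanent. For tensors the permanent can vanish well above the threshold. Take sets $S_j\subseteq[n]$ of size $n/2+O(1)$ with odd total size, and put a $1$ wherever an even number of the indices $x_j$ lie in their sets $S_j$. In this standard parity construction every line has density about $1/2$, but there is no positive diagonal. We work with the convex dual objective instead.

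**Locating the threshold.** The logarithm of the product of the scaling factors at a random entry is a sum of $k$ independent random variables. If the factors diverge, the density condition forces a small-deviation event for these variables to have probability at least $\gamma$. The recently proved sharp form of Feige's inequality bounds this probability by $\gamma_{k,d}$. For $k=2$ it is Markov's inequality, which explains the value $1/2$. The equality case shows that at critical density the factors can diverge only along a function that counts how many indices lie in certain sets of density about $1/k$.

The link between such inequalities and fractional matchings is due to Alon et al. [AFH+12] and Ferber and Jain [FJ19], and $\gamma_{k,d}$ is familiar there as the density of the space barrier. Our compactness step adapts the stability arguments for fractional covers in [CLZ26, HLWY26].

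**Following the slow coordinate.** The usual analysis [DGK18] bounds the dual gap by the error times the size of the logarithmic scaling factors. That size diverges at criticality, so the resulting bound is not tight. We separate the divergent coordinate $R$ from a remainder, which is bounded outside a small set of exceptional indices. We then prove two gradient inequalities, one for $R$ below its optimal value and one for $R$ above it. Łojasiewicz's path-length argument, in the discrete form of [AMA05], shows that $R$ overshoots by at most a constant. It follows that the normalized error spends $O(1/(x+\delta))$ iterations between $x$ and $2x$. Summing over dyadic $x$ gives Theorem 1.1.

## 2. Preliminary

The letters $c,C$ denote positive constants that depend only on $k$ and $\rho$, while $c_k,C_k$ depend only on $k$. Their values may change between occurrences. We write $X\lesssim Y$ for $X\le CY$, and $z_\pm=\max\{\pm z,0\}$, and $\operatorname{osc}f=\max f-\min f$.

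**A tool from probability.** The following inequality, a sharp form of a conjecture of Feige [Fei06], is proved in [FHW+26]; see also [NW26]. The version with the equality case is due to Cao, Liu and Zhang [CLZ26, Theorem 2.5], and is restated in [HLWY26, Theorem 2.3].

**Theorem 2.1.** *Let $r\ge1$ and $\lambda\ge r+1$. If $Y_1,\dots,Y_r$ are independent and nonnegative with $\mathbf EY_i\le1$, then*
$$\Pr\Big[\sum_iY_i\ge\lambda\Big]\le1-(1-1/\lambda)^r.$$
*Equality holds if and only if each $Y_i$ equals $\lambda$ with probability $1/\lambda$ and $0$ otherwise.*

**Potentials.** Let $\mu_j$ be a probability measure with full support on a finite set $\Omega_j$, and let $(\Omega,\mu)$ be the product of these $k$ spaces. Expectations and norms refer to $\mu$. An element $v\in\Omega_j$ is a *vertex*, and conditioning on $v$ means conditioning on $x_j=v$. Let $A:\Omega\to[0,1]$ and $G=\{A\ge\rho\}$. In Sections 2 and 3 we assume that, for some $\delta\ge0$,
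$$\mu(G\mid x_D)\ge\gamma_{k,d}+\delta\qquad\text{for all }D\subseteq[k]\text{ with }|D|=d\text{ and all }x_D.\tag{1}$$
In particular, $\mu(G\mid v)\ge1/k$ for every vertex $v$.

A *potential* is a function $H(x)=\sum_jf_j(x_j)$. We write $H=\mathbf EH+\sum_jH_j$ with $H_j=\mathbf E[H\mid x_j]-\mathbf EH$. Then $\|H_j\|_q\le2\|H\|_q$ for $1\le q\le\infty$. Let $v\in\Omega_j$ and $\Gamma\subseteq\Omega$. Averaging $H_j\le H_++|\mathbf EH|+\sum_{i\ne j}|H_i|$ over $\Gamma$, conditionally on $v$, gives
$$\mu(\Gamma\mid v)\,H_j(v)\le\mathbf E[1_\Gamma H_+\mid v]+2k\|H\|_1.\tag{2}$$

**Tools about the algorithm.** To a potential $\theta$ we attach
$$P=Ae^\theta,\qquad p_j=\mathbf E[P\mid x_j],\qquad\Psi(\theta)=\mathbf EP-\mathbf E\theta,\qquad h^2=\sum_j\mathbf E(\sqrt{p_j}-1)^2.$$
The algorithm starts at the constant $\theta^0=-\log\mathbf EA\ge0$. An iteration in direction $j$ replaces $\theta$ by $\theta-\log p_j$. It preserves $\mathbf EP=1$ and lowers the convex function $\Psi$ by $\mathbf E[p_j-1-\log p_j]\ge0$. Let $\theta^t$ be the potential after $t$ *sweeps*, that is, after $kt$ iterations. When each $\mu_j$ is uniform on $[n]$, the current tensor is $n^{1-k}P$ and its error is $n\sum_j\|p_j-1\|_1$.

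Any fixed number of iterations depends continuously on $A$, and our constants do not depend on the small entries. So for the upper bound we may assume $A>0$. Then $\Psi$ is coercive and has a minimizer $\theta^*$, for which $p_j^*\equiv1$ for all $j$. Quantities attached to $\theta^*$ carry a star, and numbers attached to $\theta^t$ carry the subscript $t$. Put
$$F=\Psi(\theta)-\Psi(\theta^*),\qquad\Delta_t=\Psi(\theta^t)-\Psi(\theta^{t+1}).$$

The *states* are $\theta^*$ and all potentials visited by the algorithm, including those within a sweep. We call a potential $\theta$ *admissible* if
$$\mathbf E\theta\ge0\qquad\text{and}\qquad\mathbf E[1_G\theta_+]\le1/\rho.$$
Every state is admissible, because it has $\mathbf EP=1$ and $\Psi(\theta)\le\Psi(\theta^0)\le1$.

**Fact 2.2.** *Let $\theta$ be a state and $j\in[k]$.*

*(a) There is a state $\tilde\theta$ with $\tilde\theta_j=\theta_j$ such that $\tilde\theta=\theta^0$ or $\tilde p_j\equiv1$.*

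*(b) If $p_j\equiv1$, then $\mathbf E[1_G\theta_+\mid v]\le1/\rho$ for all $v\in\Omega_j$, and $\operatorname{osc}\theta_j\le\max\theta$.*

*(c) If $k=2$, then $\operatorname{osc}(\theta_j-\theta_j^*)\le\max_i\operatorname{osc}\theta_i^*$.*

*Proof.* For (a), take the state just after the last iteration in direction $j$, or $\theta^0$ if there was none. For $\theta=\theta^*$ take $\theta^*$ itself.

The first claim of (b) follows from $\rho1_G\theta_+\le P$. On $\{x_j=v\}$ we have $\theta\le\max\theta+\theta_j(v)-\max\theta_j$. The right side is nonnegative since $\mathbf E[Ae^\theta\mid v]=1$, and this gives the second claim.

For (c), let $H=\theta-\theta^*$ and $\{i,j\}=\{1,2\}$. After an iteration in direction $j$, the function $H_j$ equals $-\log\mathbf E[P^*e^{H_i}\mid x_j]$ up to a constant. Hence $\operatorname{osc}H_j\le\operatorname{osc}H_i$, and (c) follows by induction. ∎

For a state, $h\le\sqrt{2k}$ and $\sum_j\|p_j-1\|_1\lesssim h$. Let $\omega(z)=e^z-1-z\ge0$. For every potential $H$,
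$$\Psi(\theta)-\Psi(\theta+H)=\mathbf E[(1-P)H]-\mathbf E[P\,\omega(H)].\tag{3}$$
We have $\mathbf E[(1-P)H]=\sum_j\mathbf E[(1-p_j)H_j]$ and $p-1=2(\sqrt p-1)+(\sqrt p-1)^2$. Therefore
$$|\mathbf E[(1-P)H]|\lesssim h\|H\|_2+\sum_j\mathbf E\big[(\sqrt{p_j}-1)^2|H_j|\big]\lesssim h\|H\|_2+h^2\|H\|_\infty.\tag{4}$$

The next lemma is the usual progress estimate, written in Hellinger distance.

**Lemma 2.3.** *For all $t$, we have $h_t^2\lesssim\Delta_t$ and $\|\theta^{t+1}-\theta^t\|_1\lesssim\sqrt{\Delta_t}+\Delta_t$.*

*Proof.* Let $q_j$ be the marginal by which the $j$-th iteration of the sweep divides. Then
$$\|\sqrt{q_j}-1\|_2^2\le\mathbf E[q_j-1-\log q_j]\le\Delta_t.$$
That iteration moves $\sqrt P$ by exactly $\|\sqrt{q_j}-1\|_2$ in $L^2$. Taking marginals does not increase Hellinger distance. So the marginal $p_j$ of $\theta^t$ satisfies $\|\sqrt{p_j}-\sqrt{q_j}\|_2\le(k-1)\sqrt{\Delta_t}$, which gives the first bound. The second follows from $|\log q|\le|q-1|+(q-1-\log q)$. ∎

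## 3. Upper bounds

We prove the following general statement.

**Theorem 3.1.** *Assume (1), and let $0<\varepsilon\le1$. For some $1\le t\lesssim\Lambda(\delta,1/\varepsilon)$, the potential $\theta^t$ satisfies $\sum_j\|p_j-1\|_1\le\varepsilon$.*

Theorem 1.1 is the case of uniform marginals and accuracy $\varepsilon/n$. Corollary 1.4 is the case $d=1$, $\rho=e^{-b}$ and $\delta=(1-1/k)^{k-1}-1/e>0$. Its last sentence follows from Theorem 1.3, since $(1-1/k)^{k-1}\to1/e$.

### 3.1. Large Potentials Reveal a Barrier

Given sets $S_j\subseteq\Omega_j$, define
$$s_j=\mu_j(S_j),\qquad N(x)=|\{j:x_j\in S_j\}|,\qquad u=1-N,\qquad\tau=\sum_js_j-1=-\mathbf Eu,$$
and let $G_i=G\cap\{N=i\}$. Suppose that $|D|=d$ and $x_j\notin S_j$ for all $j\in D$. Then $\mu(N\ge1\mid x_D)=1-\prod_{j\notin D}(1-s_j)$, so (1) gives
$$0\le\mu(\{N\ge1\}\setminus G\mid x_D)\le\Big(1-\frac1k\Big)^{k-d}-\prod_{j\notin D}(1-s_j)-\delta+\mu(G_0\mid x_D).\tag{5}$$

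Fix a sufficiently small $\eta>0$ depending only on $k$. The constants $c_k,C_k$ below do not depend on the choice of $\eta$, whereas $c,C$ may.

**Definition 3.2.** The sets $S_1,\dots,S_k$ form a *barrier* if

- **(B1)** each of $|s_j-1/k|$, $\mu(G_0)$ and $\mu(\{N=1\}\setminus G)$ is at most $\eta^2$;
- **(B2)** every vertex $v$ satisfies $\mu(G_0\mid v)\le2\eta$ and $\mu(G_1\mid v)\ge\eta/2$.

The *slow coordinate* of a potential $H$ is $R(H)=\operatorname{Cov}(H,u)/\operatorname{Var}(u)$. It satisfies $R(u)=1$ and $|R(H)|\le C_k\|H\|_1$.

**Lemma 3.3.** *There is $K=K(k,\rho)$ such that, if $\theta$ is admissible and $\|\theta\|_1\ge K$, then there is a barrier with $R(\theta)\ge0$.*

*Proof.* Otherwise there is a sequence of counterexamples with $\|\theta\|_1\to\infty$. The spaces and the set $G$ may vary along it. Put $H=\theta/\|\theta\|_1$ and $f_j=H_j+\mathbf EH/k$. Then $H=\sum_jf_j$, $\mathbf Ef_j\ge0$, $\|f_j\|_1\le3$ and $\mathbf E[1_GH_+]\to0$.

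*Passing to a limit.* By (2) with $\Gamma=G$, we have $\mathbf E(f_j-C_k)_+\to0$. Along a subsequence, the $f_j$ converge in law to independent variables $Z_j\le C_k$. Fatou's lemma for the negative parts gives $\mathbf EZ_j\ge\limsup\mathbf Ef_j\ge0$. If $\mathbf EZ_j=0$, then $\mathbf E|f_j|\to\mathbf E|Z_j|$, so $f_j$ is uniformly integrable along the sequence.

Let $M_j=\operatorname{ess\,sup}Z_j\ge0$, $M=\sum_jM_j$ and $X_j=M_j-Z_j\ge0$. If $M=0$, then every $Z_j$ vanishes and $\|H\|_1\to0$, which is impossible. So $M>0$, and the numbers $a_j=\mathbf EX_j/M$ have sum at most $1$. We claim that
$$\Pr\Big[\sum_{j\notin D}X_j\ge M\Big]\ge\gamma_{k,d}\qquad\text{whenever }|D|=d.\tag{6}$$
Fix $\xi>0$. The event $Q=\{f_j>M_j-\xi\text{ for all }j\in D\}$ eventually has probability bounded away from zero. Also $\mu(G\mid Q)\ge\gamma_{k,d}$ and $\mu(G\cap\{H>\xi\})\to0$. On $Q\cap\{H\le\xi\}$ we have
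$$\sum_{j\notin D}f_j\le(d+1)\xi-\sum_{j\in D}M_j.$$
This event is independent of $Q$, so its probability is at least $\gamma_{k,d}-o(1)$. It is a closed condition. Passing to the limit and then letting $\xi\to0$ proves (6).

*Identifying the limit.* Let $D$ index $d$ largest values among the $a_j$, and put $b=(1-\sum_{j\notin D}a_j)/d$. Then $b>0$, and $b\ge a_j$ for $j\notin D$. The variables
$$Y_j=1+\frac{X_j/M-a_j}{b}\ \ge\ 1-\frac{a_j}b\ \ge\ 0\qquad(j\notin D)$$
have mean one, and the event in (6) is $\{\sum_{j\notin D}Y_j\ge k\}$. Thus equality holds in Theorem 2.1 with $r=k-d$ and $\lambda=k$.

In particular, $Y_j$ vanishes with positive probability. Hence $a_j=b$ for $j\notin D$, and so $b=1/k$. By the choice of $D$ and $\sum_ja_j\le1$, every $a_j$ equals $1/k$. The argument now applies to every $D$, so each $X_j/M$ is a Bernoulli variable of mean $1/k$. Moreover $\sum_j\mathbf EZ_j=0$, so each $\mathbf EZ_j$ is zero.

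Let $S_j'=\{f_j<M_j-M/2\}$, and use primes for the objects defined by these sets. Then $s_j'\to1/k$, and uniform integrability gives $\|H-Mu'\|_1\to0$. Since $\mathbf E[1_GH_+]\to0$, we get $\mu(G_0')\to0$. Every point with $N'=1$ has at least $d$ coordinates outside the sets $S_j'$. So (5) gives $\mu(\{N'=1\}\setminus G)\to0$.

*Reassigning atypical vertices.* Let $S_j$ consist of those $v\in\Omega_j$ for which
$$\mu\big(G\cap\{x_i\notin S_i'\text{ for all }i\ne j\}\mid v\big)>\eta.$$
A vertex of $S_j\setminus S_j'$ has $\mu(G_0'\mid v)>\eta$. A vertex of $S_j'\setminus S_j$ has $\mu(\{N'=1\}\setminus G\mid v)\ge1/e-\eta-o(1)$. By Markov's inequality, $\mu_j(S_j\triangle S_j')\to0$. Hence (B1) eventually holds, and $R(H)\to M>0$.

If $v\in S_j$, then $\mu(G_0\mid v)=0$ and $\mu(G_1\mid v)\ge\eta-o(1)$. If $v\in\Omega_j\setminus S_j$, then $\mu(G_0\mid v)\le\eta+o(1)$. In this second case choose $D\ni j$ and $i\notin D$. Given $v$, the event $\{N=1,\ x_i\in S_i\}$ eventually has probability at least $1/(3k)$. By (5), its part outside $G$ has probability at most $\eta+o(1)$. So $\mu(G_1\mid v)\ge1/(3k)-2\eta\ge\eta$. All error terms are uniform in $v$. Thus (B2) eventually holds as well, a contradiction. ∎

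The next lemma collects the properties of a barrier that we need.

**Lemma 3.4.** *Every barrier satisfies the following.*

*(a) $\tau\ge c_k\delta-C_k\mu(G_0)$.*

*(b) If $k\ge3$, then $\mu(G\cap\{N\ge2\})\ge c_k$.*

*(c) Let $\Gamma\subseteq\{N=1\}$ satisfy $\mu(\{N=1\}\setminus\Gamma)\le2\eta^2$, and $\mu(\Gamma\mid v)\ge\eta/4$ for every vertex $v$. Then every potential $H$ with $R(H)=0$ satisfies*
$$c_k\|H\|_1+\mathbf EH\le C\,\mathbf E[1_\Gamma H_+],\tag{7}$$
$$\|H\|_2^2\lesssim\mathbf E[1_\Gamma H^2].\tag{8}$$

*Proof.* (a) Let $\bar s=(1+\tau)/k$ and $\alpha=\max_j|s_j-\bar s|$, and let $D$ index $d$ largest values among the $s_j$. Arrange the numbers $s_j-\bar s$ increasingly. Their partial sums form a convex sequence that vanishes at $0$ and $k$ and equals $-\alpha$ at $1$ or $k-1$. Hence $\sum_{j\notin D}(s_j-\bar s)\le-\alpha/k$, and
$$\sum_{j\notin D}\log\frac{1-s_j}{1-\bar s}\ge\frac\alpha k-C_k\alpha^2\ge0.$$
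Averaging (5) over the allowed $x_D$ now gives
$$(1-1/k)^{k-d}-(1-\bar s)^{k-d}\ge\delta-C_k\mu(G_0).$$
The left side equals $\kappa\tau$ for some $\kappa\in[c_k,C_k]$, which proves (a).

(b) If $d\ge2$, then (1) gives $\mu(G\cap\{x_1\in S_1,x_2\in S_2\})\ge s_1s_2/k$. If $d=1$, the measure in question is at least
$$\gamma_{k,1}-\mu(N=1)-\mu(G_0)\ge1-2(1-1/k)^{k-1}-C_k\eta\ge1/9-C_k\eta.$$

(c) Write $H=a+\sum_jb_j1_{S_j}+\sum_jg_j(x_j)$, where $g_j$ has mean zero on $S_j$ and on its complement. Each cell $\{N=1,\ x_i\in S_i\}$ is a product set of measure at least $c_k$. On this cell $H$ has mean $a+b_i$, and its conditional mean given $x_j$ is $a+b_i+g_j$. Both $S_j$ and its complement occur as the $j$-th factor of some cell. So all $|a+b_i|$ and $\|g_j\|_1$ are at most $C_k\|1_{N=1}H\|_1$. The same bound therefore holds for $\|H-au\|_1$, and for $|a|=|R(H-au)|$. Writing $\mathbf E_1$ for expectation conditional on $N=1$, we obtain
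$$c_k\|H\|_1\le\mathbf E_1|H|=2\mathbf E_1H_+-\mathbf E_1H.$$

By (B1), the marginals of $\mu(\,\cdot\mid N=1)$ have densities within $C_k\eta$ of $1$. Hence $|\mathbf E_1H-\mathbf EH|\le C_k\eta\|H\|_1$. Next, (2) gives the pointwise bound
$$H_+\le\frac{C_k}\eta\Big(\sum_j\mathbf E[1_\Gamma H_+\mid x_j]+\|H\|_1\Big).$$
Integrating it over $\{N=1\}\setminus\Gamma$ shows that $\mathbf E_1H_+\le C\,\mathbf E[1_\Gamma H_+]+C_k\eta\|H\|_1$. For small $\eta$ these estimates give (7).

Adding (7) for $H$ and $-H$ gives $\|H\|_1\lesssim\|1_\Gamma H\|_1$. Then (2), applied to $H$ and $-H$, gives $\|H_j\|_2\lesssim\|1_\Gamma H\|_2$. This proves (8). ∎

### 3.2. The Shape of the Iterates

Given a barrier, we decompose a potential as
$$\theta=Ru+W,\qquad R=R(\theta),\qquad R(W)=0.$$
This subsection proves the following dichotomy.

**Lemma 3.5.** *At least one of the following holds.*

*(I) Every state satisfies $\|\theta\|_\infty\lesssim1$.*

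*(II) There is a barrier for which every state satisfies*
$$R\ge-C,\qquad\|W\|_1+\mathbf E\theta\le C,\qquad-R-C\le W_j\le C\quad(j\in[k]).\tag{9}$$

We first bound the remainder in $L^1$.

**Lemma 3.6.** *For every barrier and every admissible $\theta$, we have $\|W\|_1+\mathbf E\theta\le C+C_k\eta R_-$. If $k\ge3$, then also $R\ge-C$.*

*Proof.* We have $W=\theta$ on $G_1$, and $\mathbf EW=\mathbf E\theta+\tau R$. So (7) with $\Gamma=G_1$ gives
$$c_k\|W\|_1+\mathbf E\theta\le C-\tau R.$$
If $R<0$, then $-\tau R\le k\eta R_-$. If $R\ge0$, then Lemma 3.4(a) and (B2) give
$$-\tau R\le C_k\mu(G_0)R=C_k\mathbf E[1_{G_0}(\theta-W)]\le C+C_k\eta\Big(|\mathbf EW|+\sum_j\|W_j\|_1\Big).$$
For small $\eta$ the last term is absorbed by $c_k\|W\|_1$. This proves the first claim.

Let $k\ge3$ and $R<0$. On $\{N\ge2\}$ we have $R_-\le\theta_++|W|$. Integrating over $G\cap\{N\ge2\}$ gives $c_kR_-\le C+C_k\eta R_-$, so $R_-\le C$. ∎

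*Proof of Lemma 3.5.* Let $\mathcal S$ be either the set of all states or $\{\theta^*\}$. In both cases, for $\theta\in\mathcal S$ the state $\tilde\theta$ of Fact 2.2(a) lies in $\mathcal S$. We make two observations.

First, suppose that $\|\theta\|_1\le K$ on $\mathcal S$. Then (2) with $\Gamma=G$ and Fact 2.2(a),(b) give $\theta_j\le C$. Hence $\max\theta\le C$ on $\mathcal S$, and Fact 2.2(a),(b) give $\operatorname{osc}\theta_j\le C$. Thus $\|\theta\|_\infty\lesssim1$ on $\mathcal S$.

Second, suppose that some barrier has $R\ge-C$ on $\mathcal S$. We claim that (9) and $\operatorname{osc}\theta_j\le R+C$ hold on $\mathcal S$. Lemma 3.6 bounds $\|W\|_1+\mathbf E\theta$. For the state $\tilde\theta$ we have $\tilde W_j\le C$. This is trivial if $\tilde\theta=\theta^0$, and otherwise follows from (2) with $\Gamma=G_1$ and Fact 2.2(b). The difference
$$W_j-\tilde W_j=(\tilde R-R)(s_j-1_{S_j})$$
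is bounded in $L^1$. So $|\tilde R-R|\le C$ and $W_j\le C$. Consequently $\max\theta\le R+C$ on $\mathcal S$, and Fact 2.2(a),(b) give $\operatorname{osc}\theta_j\le R+C$. Averaging $\theta_j=R(s_j-1_{S_j})+W_j$ over the complement of $S_j$ gives $\max\theta_j\ge Rs_j-C$. Therefore $\theta_j\ge Rs_j-R-C$, and so $W_j\ge-R-C$. This proves the claim.

Now let $k\ge3$. If every state has $\|\theta\|_1\le K$, then (I) holds. Otherwise Lemma 3.3 provides a barrier, Lemma 3.6 gives $R\ge-C$ for all states, and (II) holds.

Let $k=2$. If $\|\theta^*\|_1\le K$, then $\|\theta^*\|_\infty\lesssim1$, and Fact 2.2(c) bounds the oscillation of every state. Since $\mathbf E[Ae^\theta]=1$ and $\rho/2\le\mathbf EA\le1$, (I) holds. Otherwise take a barrier with $R^*\ge0$. The second observation for $\{\theta^*\}$ and Fact 2.2(c) give $\operatorname{osc}(\theta_j^*-\theta_j)\le R^*+C$ for every state. For any potential $H$, the number $R(H)$ is a convex combination of the differences $\mathbf E[H_j\mid x_j\notin S_j]-\mathbf E[H_j\mid x_j\in S_j]$. Hence $R^*-R\le R^*+C$. So $R\ge-C$ for all states, and (II) holds. ∎

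### 3.3. Controlling the Slow Coordinate

Throughout this subsection we assume (II). Our goal is the following lemma.

**Lemma 3.7.** *For all $t$, we have $R_t\le(R^*)_++C$ and $F_t\lesssim e^{-cR_t}$.*

For a state, put
$$m_0=\mathbf E[P1_{N=0}],\qquad m_2=\mathbf E[P(N-1)_+],\qquad\beta=\mathbf E[(1-P)u]=m_2-m_0-\tau.$$
By (4), $|\beta|\lesssim h$. By (9), $P\lesssim e^R$ everywhere and $P\lesssim e^{-R}$ on $\{N\ge2\}$. In particular, $m_2\lesssim e^{-R}$.

Call $v\in\Omega_j$ *exceptional* for the state if $W_j(v)<-L$. Let $E_j$ be the set of these vertices, and let $\sigma=\sum_j\mu_j(E_j)$. By (9), we can fix the constant $L$ so large that

- $\sigma\le\eta^2/2$ for every state;
- $e^W\le1/4$ at every point with an exceptional coordinate.

At all other points $|W|\lesssim1$.

**Lemma 3.8.** *There is a constant $\ell\ge1$ such that every state with $R\ge\ell$ satisfies*
$$\tau+m_0/2\ge c\delta-Ch^2,\qquad\sigma\lesssim m_2+h\lesssim e^{-R}+h.\tag{10}$$
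*If $R^*\ge\ell$, then*
$$\delta\lesssim m_2^*\lesssim e^{-R^*},\qquad\sigma^*\lesssim e^{-R^*},\qquad\tau\ge-Ce^{-R^*}.\tag{11}$$

*Proof.* For $R\ge0$ we have $P\le e^W$ on $\{N\ge1\}$. Integrating $1/2\le p_j+(\sqrt{p_j}-1)^2$ over $E_j$ gives
$$\mu_j(E_j)/2\le m_0+\mu_j(E_j)/4+h^2.$$
Hence $\sigma\le4k(m_0+h^2)$. At points of $G_0$ with no exceptional coordinate, $P\gtrsim e^R$. By (B2), the other points of $G_0$ have measure at most $2\eta\sigma$. Therefore
$$\mu(G_0)\le(Ce^{-R}+8k\eta)m_0+Ch^2.$$
For small $\eta$ and large $\ell$, Lemma 3.4(a) gives the first part of (10). It implies $m_0/2\le m_2-\beta+Ch^2$, and the second part follows.

At $\theta^*$ we have $h=\beta=0$. So $m_2^*=m_0^*+\tau\ge m_0^*/2+c\delta$ and $\tau\ge-m_0^*/2\ge-m_2^*$. This gives (11). ∎

The first gradient inequality is useful while $R$ is below $R^*$. It loses nothing when $R^*-R$ is large.

**Lemma 3.9.** *If $R^*\ge\ell$, then every state with $R\ge\ell$ satisfies*
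$$F\lesssim\big(1+(R-R^*)_+\big)h+Rh^{3/2}.$$

*Proof.* Write $H=\theta^*-\theta=au+W^*-W$ with $a=R^*-R$. By (3),
$$F=\mathbf E[(1-P)W^*]-\mathbf E[(1-P)W]+\big(a\beta-\mathbf E[P\omega(H)]\big).$$
We bound the three terms separately.

By (9) and (11), $\|W^*\|_2\lesssim1+R^*\sqrt{\sigma^*}\lesssim1$. Since $(\sqrt{p_j}-1)^2\lesssim e^R$ and $e^R\sigma^*\lesssim e^{-a}$, we have
$$\mathbf E\big[(\sqrt{p_j}-1)^2|W_j^*|\big]\lesssim h^2+R^*\min\{h^2,e^{-a}\}\lesssim Rh^2+a_+e^{-a/2}h\lesssim Rh^2+h.$$
So (4) bounds the first term by $C(h+Rh^2)$.

By (9) and (10), $\|W\|_\infty\lesssim R$ and $\|W\|_2\lesssim1+R\sqrt\sigma\lesssim1+R\sqrt h$. So (4) bounds the second term by $C(h+Rh^{3/2})$.

If $a\le0$, the third term is at most $C|a|h$. Suppose that $a>0$, and put $\alpha=\min\{1,|\beta|/m_2\}$. By (10) and (11),
$$\beta-m_2=-(\tau+m_0)\le C\min\{h^2,e^{-R^*}\}\le Che^{-R^*/2}.$$
As $a\le R^*$ and $\alpha m_2=\min\{m_2,|\beta|\}$, this gives $a\beta\le\alpha am_2+Ch$.

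On $\{N\ge2\}$ we use
$$\omega(H)\ge-H-1\ge a(N-1)-C-|W|.$$
On this set $P|W|\le e^W|W|\lesssim1$, and $|W|\lesssim1$ outside a subset of measure at most $\sigma$. Since $\omega\ge0$ and $\alpha\le1$, we obtain
$$\mathbf E[P\omega(H)]\ge\alpha(am_2-Cm_2-C\sigma)\ge\alpha am_2-Ch.$$
The last step uses (10) and $\alpha m_2\le|\beta|\lesssim h$. Hence the third term is at most $Ch$. ∎

The second inequality applies once $R$ has passed $R^*$. What matters is that its exponent exceeds one.

**Lemma 3.10.** *If $t\le b$ and $\max\{R^*,\ell\}\le R_t\le R_b$, then $\Psi(\theta^t)-\Psi(\theta^b)\lesssim R_b\,h_t^{5/4}$.*

*Proof.* Write $\theta=\theta^t$, $M=R_b$ and $Y=\Psi(\theta)-\Psi(\theta^b)$. The segment from $\theta^*$ to $\theta^b$ contains a point $\theta+U$ with $R(U)=0$. By convexity, $\Psi(\theta+U)\le\Psi(\theta^b)$. By (9), $\|U\|_\infty\lesssim M$, and so $\omega(U)\gtrsim U^2/M$. With $V=\mathbf E[PU^2]$, (3) and (4) give
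$$Y\le Ch\|U\|_2+CMh^2-cV/M.\tag{12}$$

We apply (8) in two ways. First take $\Gamma=G_1$. At points of $G_1$ with no exceptional coordinate, $P\gtrsim1$. Hence $\|U\|_2^2\lesssim V+M^2\sigma$.

Next let $\Gamma$ consist of the points of $G_1$ with at most one exceptional coordinate. It satisfies the hypotheses of Lemma 3.4(c), because $\sigma\le\eta^2$. By (9), $P\gtrsim e^{-R}$ on this set. Hence $\|U\|_2^2\lesssim e^RV$.

Substituting each bound into (12) and maximizing over $V$ gives
$$Y\lesssim M\min\{h^2+h\sqrt\sigma,\ e^Rh^2\}.$$
If $e^{-R}\le\sqrt h$, then $\sigma\lesssim\sqrt h$ by (10), and the first expression is $O(h^{5/4})$. Otherwise the second is at most $h^{3/2}\lesssim h^{5/4}$. ∎

*Proof of Lemma 3.7.* By (9), $F_t\le\mathbf E\theta^*\lesssim1$. So Lemma 2.3 gives $|R_{t+1}-R_t|\lesssim\sqrt{\Delta_t}\lesssim1$.

We use the following path-length estimate. Let $Y_t$ equal $\Psi(\theta^t)$ minus a constant, with $Y_{t_1}\ge0$. Suppose that $1/h_t\lesssim g(Y_t)$ whenever $t_0\le t<t_1$ and $Y_t>0$, where $g$ is decreasing. Lemma 2.3 gives $\sqrt{\Delta_t}\lesssim\Delta_tg(Y_t)$ at these times. Since $\Delta_t=Y_t-Y_{t+1}$,
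$$|R_{t_1}-R_{t_0}|\lesssim\int_{Y_{t_1}}^{Y_{t_0}}g(y)\,dy.\tag{13}$$

Put $\bar R=\max\{R^*,\ell\}$. We first show that, for every $b$,
$$F_b\lesssim\exp(-c\min\{R_b,\bar R\}).\tag{14}$$
Let $M=\min\{R_b,\bar R\}$. We may assume that $F_b>0$ and $M>\ell$, so that $\bar R=R^*$. Let $t_1\le b$ be the first time with $R_{t_1}\ge M$. Let $t_0$ be least such that $R_t\ge\ell$ throughout $[t_0,t_1]$. Since $R_0=0$, we have $R_{t_0}\le\ell+C$. For $t_0\le t<t_1$, Lemma 3.9 gives $F_t\lesssim h_t+Mh_t^{3/2}$. Apply (13) with $Y_t=F_t$ and $g(y)=1/y+(M/y)^{2/3}$. This yields
$$M\lesssim1+\log(C/F_b)+M^{2/3},$$
which implies (14).

Now let $b$ be a time with $R_b=\max_{t\le b}R_t>\bar R$. Let $t_0$ be least such that $R_t\ge\bar R$ throughout $[t_0,b]$. Then $R_{t_0}\le\bar R+C$, and (14) gives $F_{t_0}\lesssim e^{-c\bar R}$. By Lemma 3.10, we may apply (13) with $t_1=b$, $Y_t=\Psi(\theta^t)-\Psi(\theta^b)$ and $g(y)=(R_b/y)^{4/5}$. For $z=R_b-\bar R$ we get
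$$z\lesssim1+R_b^{4/5}F_{t_0}^{1/5}\lesssim1+(z+\bar R)^{4/5}e^{-c\bar R/5}\lesssim1+z^{4/5}.$$
Thus $z\lesssim1$, and so $R_t\le\bar R+C$ for all $t$. Together with (14), this proves the lemma. ∎

### 3.4. Linear Convergence at Rate $\delta$

We call the run *bounded* if (I) holds, or if (II) holds with $R^*<\ell$. By (9) and Lemma 3.7, a bounded run has $\|\theta^*\|_\infty\lesssim1$ and $\|\theta^t\|_\infty\lesssim1$ for all $t$. In every other run, (II) holds with $R^*\ge\ell$. The following estimate holds for all runs.

**Lemma 3.11.** *For all $t$, we have $\delta F_t\lesssim h_t^2$.*

For bounded runs we need a Poincaré inequality on $G$.

**Lemma 3.12.** *Every potential $H$ satisfies $\delta\|H\|_2^2\lesssim\mathbf E[1_GH^2]$.*

*Proof.* Let $k=2$. Any $v,v'\in\Omega_j$ have a common neighbourhood in $G$ of measure at least $2\delta$. Hence
$$\delta\,(H_j(v)-H_j(v'))^2\le\mathbf E[1_GH^2\mid v]+\mathbf E[1_GH^2\mid v'].$$
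Averaging over $v,v'$ bounds $\delta\|H_j\|_2^2$. Squaring $\mathbf EH=H-H_1-H_2$ and integrating over $G$ then bounds $\delta(\mathbf EH)^2$.

Let $k\ge3$. By (2), it suffices to show that $\|1_GH\|_1\le1$ implies $\|H\|_1\lesssim1$. Changing the sign if necessary, we may assume that $H$ is admissible. If $\|H\|_1\ge K$, then Lemmas 3.3 and 3.6 give a barrier for which $H=Ru+W$ with $R\ge0$ and $\|W\|_1\lesssim1$. On $G\cap\{N\ge2\}$ we have $R\le|H|+|W|$. So Lemma 3.4(b) gives $R\lesssim1$, and hence $\|H\|_1\lesssim1$. ∎

*Proof of Lemma 3.11.* Let $\theta=\theta^t$, $H=\theta^*-\theta$ and
$$J=\mathbf E[(1-P)H]=\mathbf E[(P^*-P)H].$$
By (3), $F\le J$. Pointwise, $(P^*-P)H\ge\min\{P,P^*\}H^2$. It suffices to prove
$$\delta\|H\|_2^2\lesssim J\qquad\text{and}\qquad\delta\|H\|_\infty\lesssim1.\tag{15}$$
Indeed, (4) then gives $\delta J\lesssim h\sqrt{\delta J}+h^2$, so $\delta J\lesssim h^2$.

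In a bounded run, $\min\{P,P^*\}\gtrsim1$ on $G$, and (15) follows from Lemma 3.12.

Otherwise write $H=au+U$ with $R(U)=0$. Lemma 3.7 gives $a=R^*-R\ge-C$. By (9) and (11), $\delta\|H\|_\infty\lesssim R^*e^{-R^*}\lesssim1$. Let $\Gamma$ consist of the points of $G_1$ having at most one coordinate that is exceptional for $\theta$ or for $\theta^*$. Since $\sigma+\sigma^*\le\eta^2$, inequality (8) applies. On $\Gamma$ we have $H=U$ and $\min\{P,P^*\}\gtrsim e^{-R^*}$. Hence
$$e^{-R^*}\|U\|_2^2\lesssim J.\tag{16}$$

On $\{N\ge2\}$ put $y=a(N-1)$ and $z=-H=y-U$. Then $y\ge-C'$ for some constant $C'>0$, and
$$y^2\lesssim(e^z-1)z+U^2.$$
To see this, note that $z^2\lesssim(e^z-1)z$ if $z\ge-2C'$, while $|y|\le|z-y|=|U|$ if $z<-2C'$. Multiply by $P^*$ and integrate over $\{N\ge2\}$, where $P^*\lesssim e^{-R^*}$. Since $P^*(e^z-1)z=(P^*-P)H$, we obtain
$$a^2m_2^*\lesssim J+e^{-R^*}\|U\|_2^2\lesssim J.$$
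With (16) and (11), this gives $\delta(a^2+\|U\|_2^2)\lesssim J$, which completes (15). ∎

### 3.5. Combining the Estimates

*Proof of Theorem 3.1.* We first split the times into at most two classes so that
$$\Psi(\theta^t)-\Psi(\theta^{t'})\lesssim h_t\qquad\text{whenever }t<t'\text{ lie in the same class}.\tag{17}$$
By (3) and (4), this holds for any class on which $\|\theta^t\|_\infty\lesssim1$. That covers all times in a bounded run, and the times with $R_t<\ell$ in any other run. At the remaining times, Lemmas 3.7 and 3.9 give
$$F_t\lesssim h_t+R_th_t^{3/2}\qquad\text{and}\qquad R_t\sqrt{F_t}\lesssim1.$$
Together these imply $F_t\lesssim h_t$, so (17) holds for this class too.

Let $0<x\le\sqrt{2k}$, and consider the times in one class with $h_t\in[x,2x)$. At each of them, Lemma 2.3 gives $\Delta_t\gtrsim x^2$. Between the first and the last of them, $\Psi$ decreases by at most $C\min\{x,x^2/\delta\}$, by (17) and Lemma 3.11. Therefore
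$$|\{t:h_t\in[x,2x)\}|\lesssim1+\min\Big\{\frac1x,\frac1\delta\Big\}\lesssim\frac1{x+\delta}.$$

If $\sum_j\|p_j-1\|_1>\varepsilon$ at time $t$, then $h_t\ge c\varepsilon$. The number of such times is at most
$$C\sum_{i\ge0}\frac1{2^ic\varepsilon+\delta}\lesssim\int_{c\varepsilon/2}^\infty\frac{dx}{x(x+\delta)}=\Lambda\Big(\delta,\frac2{c\varepsilon}\Big)\lesssim\Lambda(\delta,1/\varepsilon).$$
The last step uses the concavity of $\Lambda$ in its second argument. Since $\Lambda(\delta,1/\varepsilon)\ge\log2$, the theorem follows. ∎

## 4. Lower bounds

Both lower bounds use one family. Take $S\subseteq[n]$ of size $sn$ with $0<s<1$. Let $A_x=1$ if some index of $x$ lies in $S$, and $A_x=\nu$ otherwise, where $0\le\nu<1$. This tensor is $(d,1-(1-s)^{k-d},1)$-dense.

By symmetry, every scaling vector is constant on $S$ and on its complement. Normalize an iterate to have total mass one. The pattern $(1_S(x_j))_{j\in[k]}$ then has the law of independent Bernoulli variables with some means $q_j\in(0,1)$, reweighted by $\nu$ at the zero pattern and divided by
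$$Z=1-(1-\nu)\prod_j(1-q_j)\ \ge\ \max_jq_j.$$
Initially $q_j=s$ for all $j$. An iteration in direction $j$ changes only $q_j$, and makes $q_j=sZ$ for the new value of $Z$. The error after an iteration is
$$2n\sum_j|q_j/Z-s|.\tag{18}$$

### 4.1. Tight Lower Bound at and Above the Threshold

*Proof of Theorem 1.2.* All constants in this proof depend only on $k$. Take $|S|=n/k+\lceil4\delta n\rceil$ and $\tau=ks-1$, so that $0\le\tau\le5k\delta$. Near $s=1/k$, the derivative of $1-(1-s)^{k-d}$ is at least $1/4$. So for small $\delta$ the density is at least $\gamma_{k,d}+\delta$. It suffices to treat $\nu=0$, since by continuity the bound persists for sufficiently small $\nu>0$.

With $Q=\prod_{i\ne j}(1-q_i)$, an iteration in direction $j$ replaces $q_j$ by
$$f_j=\frac{s(1-Q)}{1-sQ},\qquad\text{where}\qquad q_j-f_j=\frac{q_j-sZ}{1-sQ}.\tag{19}$$
The function $f_j$ is at most $s$ and is increasing in each $q_i$ with $i\ne j$. Hence the inequalities $q_j\ge f_j$, $j\in[k]$, hold initially and are preserved by every iteration. Thus $sZ\le q_j\le Z$ at all times. By (18) the error is $2nX$, where
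$$X=\sum_j(q_j/Z-s)=\frac{\sum_jq_j}Z-1-\tau.$$
If $N$ is a sum of independent Bernoulli variables with means $q_j$, then $Z(X+\tau)=\mathbf E(N-1)_+$. This lies between $q_1q_2$ and $\sum_{i<j}q_iq_j$. Therefore
$$s^2Z\le X+\tau\le k^2Z.\tag{20}$$

Let $X'$ and $Z'$ be the values after one iteration in direction $j$, and let $a=\sum_{i\ne j}q_i$. Since $Q\ge1-a$ and $a\le kZ$ for every value of $q_j$,
$$\frac{\partial X}{\partial q_j}=\frac{1-Q(1+a)}{Z^2}\le\frac{a^2}{Z^2}\le k^2.$$
By (19), $q_j$ decreases by at most $ZX/(1-s)$. So (20) gives
$$X-X'\le C_1X(X+\tau)\tag{21}$$
for a constant $C_1$.

We also have $X'\gtrsim X$. If $C_1(X+\tau)\le1/2$, this follows from (21). Otherwise, note that $Z'\ge q_i\ge sZ$ for $i\ne j$. Then (20) gives $X'+\tau\ge s^3k^{-2}(X+\tau)$, and the claim follows when $\tau$ is below a suitable constant.

Consider
$$\Lambda(\tau,1/X)=\int_X^\infty\frac{dx}{x(x+\tau)}.$$
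By (21) and $X'\gtrsim X$, this quantity increases by $O(1)$ in each iteration. Initially it is $O(1)$, because (20) gives $X\ge s^3-\tau\gtrsim1$. Reaching $X\le\varepsilon/(2n)$ therefore requires
$$T(A,\varepsilon)\gtrsim\Lambda(\tau,2n/\varepsilon)\ge\Lambda(5k\delta,n/\varepsilon)\ge\frac{\Lambda(\delta,n/\varepsilon)}{5k}.\qquad∎$$

### 4.2. No Uniform Bound Below the Threshold

*Proof of Theorem 1.3.* Choose $s_0\in(0,1/k)$ with $1-(1-s_0)^{k-d}\ge\gamma$. Put $s=\lceil s_0n\rceil/n$ and $\kappa=(1-ks_0)/4$. For large $n$ we have $1-ks\ge2\kappa$.

After the first iteration, $Z\ge q_2=s$. Each later iteration leaves unchanged the coordinate that was just set to $sZ$. Hence $Z\ge s^m\ge s_0^m$ after $m$ iterations. The zero pattern then has mass at most $\nu s_0^{-m}$, so $\sum_jq_j/Z\ge1-\nu s_0^{-m}$. By (18), the error is at least $2n(2\kappa-\nu s_0^{-m})$. This exceeds $\kappa n$ as long as $\nu s_0^{-m}\le\kappa$. Therefore
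$$T(A,\kappa n)\ge\max\Big\{1,\frac{\log(\kappa/\nu)}{\log(1/s_0)}\Big\},$$
and the theorem follows for a sufficiently small $c\le\kappa$. ∎
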